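\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}

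\begin{document}

\title{A sharp approximation threshold for the excitation and measurement of embedded subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many excitations and measurements are needed to identify a subnetwork embedded in a larger linear dynamical network. The topology is known, all modules are unknown, and any node may be excited or measured. For a single module, we use minimum cuts to construct a valid Excitation and Measurement Pattern (EMP) that has at most one signal more than the minimum, and that is minimal in every acyclic network. Our main result covers every connected subnetwork. A linear program attaches a number $\rho$ to its isolated graph. We give a polynomial-time algorithm which, in any surrounding network, returns a valid EMP with at most $\rho\nu^*+2$ signals, where $\nu^*$ is the minimum. Unless $\mathrm{P}=\mathrm{NP}$, there is no subnetwork for which a polynomial-time algorithm can guarantee a smaller factor. The threshold $\rho$ equals $k$ for a loop with $k$ nodes and $m$ for a path with $m$ edges, and it is at least $4/3$ as soon as there are two modules.
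\end{abstract}

\section{Introduction}

This paper is concerned with the number of signals required to identify a prescribed part of a dynamical network. We work in the framework of \cite{VDHB}. A network is a digraph whose nodes carry scalar signals and whose edges carry transfer functions, called modules.

An Excitation and Measurement Pattern (EMP) is a choice of excited nodes and of measured nodes, and its cardinality is the total number of excitations and measurements \cite{MB}. An EMP is valid if it makes the modules of interest generically identifiable. Path conditions for validity were obtained in \cite{HGB} when all nodes are excited. The study of partial excitation and measurement began in \cite{BGH}, and valid EMPs have been constructed for trees \cite{BGH}, loops \cite{MGBloop}, acyclic networks \cite{MGBdag} and Parallel Paths Networks (PPN) \cite{MGB}.

Mapurunga, Gevers and Bazanella \cite{MGB} pointed out that an EMP designed for an isolated subnetwork can fail once the subnetwork is embedded. They gave conditions under which it survives, and otherwise proposed to enlarge it so as to identify the paths that leave the subnetwork and come back to it. This raises the question of how many signals the embedded subnetwork really needs, and of how to place them. For a whole network with $n$ nodes, every valid EMP has between $n$ and $2n$ signals \cite{BGH}. For a small subnetwork in a large network, a poor design can exceed a good one by an arbitrary factor.

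Most earlier work on this question concerns one module, or modules that share a node. Blocking the parallel paths of a module and the loops around its output goes back to \cite{Dankers}. A design that uses only neighboring nodes was given in \cite{GBS}. The closest results are those of Shi, Cheng and Van den Hof, who derived identifiability conditions and synthesis procedures from disconnecting sets, with full measurement in \cite{SCVfull} and with partial measurement in \cite{SCV}. In the latter setting their necessary conditions are not sufficient. Local identifiability can be tested algebraically for a given EMP \cite{LH,HMA}, but it does not imply global identifiability \cite{Hansson}. To our knowledge, no efficient design for a general embedded subnetwork has been shown to come close to the minimal cardinality under partial excitation and measurement.

We assume throughout that the topology is known, that all modules are unknown, and that any node may be excited or measured. A first result is that a single module with $\kappa$ disjoint parallel paths, and no more, needs between $2\kappa+2$ and $2\kappa+4$ signals. Four minimum cut computations give the exact number, except in one configuration where they leave two consecutive values.

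Our main contribution is to determine, for every connected subnetwork, the best approximation factor that an efficient design method can guarantee. It is a number $\rho$ that depends only on the isolated subnetwork. We attain it, up to an additive term of at most two, by decomposing the subnetwork into stars and treating each star by a minimum cut. We then prove that a smaller factor, for any one subnetwork, would imply $\mathrm{P}=\mathrm{NP}$. In particular, although minimal EMPs for isolated trees, loops and PPNs can be written down by inspection, finding one for a fixed embedded tree with at least two edges, a fixed embedded loop or a fixed embedded PPN is NP-hard.

The result has an analogue in the directed multicut problem, whose approximability was related to the demand graph in \cite{CM} under the Unique Games Conjecture. It does not follow from that work, because a valid EMP need not contain a cut: one actuator or sensor can serve many disjoint paths from a distance. The number $\rho$ measures the largest saving that such sharing can bring.

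The remainder of the paper has the following structure. Section~\ref{sec:prelim} fixes the notations and collects one sufficient and one necessary condition for validity. Section~\ref{sec:single} treats a single module. Section~\ref{sec:shared} shows how signals can be shared between modules. Section~\ref{sec:main} contains the main theorem, its proof, and the value of $\rho$ for the usual structures.

\section{Definitions, Notations and Preliminaries}\label{sec:prelim}

Let $\cG(\cV,\cE)$ be a digraph with $n$ nodes and no self-loops. An edge $i\to j$ has \emph{tail} $i$ and \emph{head} $j$. Paths and loops are directed and do not repeat nodes, whereas walks may repeat them. A single node counts as a path. A \emph{source} has no in-neighbor and a \emph{sink} has no out-neighbor.

A \emph{network matrix} on $\cG$ is an $n\times n$ matrix $G(z)$ of proper real rational functions such that
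\begin{itemize}
\item $G_{ji}=0$ unless $i\to j$ is an edge;
\item $T\triangleq(I-G)^{-1}$ exists and is proper and stable.
\end{itemize}
The node signals satisfy
\begin{equation}
w(t)=G(z)w(t)+r(t).
\end{equation}
An EMP is a pair $(\cB,\cC)$ of subsets of $\cV$. The known input $r$ vanishes outside $\cB$, and the components of $w$ in $\cC$ are measured. The information available for identification is the submatrix $T_{\cC\cB}$, with rows in $\cC$ and columns in $\cB$. The \emph{cardinality} of the EMP is $|\cB|+|\cC|$.

We use the word \emph{generic} as in \cite{HGB}. Give every edge a rational function of prescribed degrees with its own free coefficients. A property holds generically if, for any such parametrization, the network matrices that violate it correspond to a parameter set of measure zero.

The subnetwork of interest is a weakly connected subdigraph $\cG_A(\cV_A,\cE_A)$ of $\cG$, with $k$ nodes and $m\ge1$ edges. It is \emph{induced} if $\cE_A$ contains all edges of $\cG$ between nodes of $\cV_A$. We do not require this unless we say so.

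\begin{definition}
An EMP is \textbf{valid} for the embedded $\cG_A$ if the following holds for generic $G$: every network matrix $\tilde G$ on $\cG$ with $\tilde T_{\cC\cB}=T_{\cC\cB}$ agrees with $G$ on $\cE_A$. The smallest cardinality of a valid EMP is denoted by $\nu^*$, and a valid EMP of cardinality $\nu^*$ is \textbf{minimal}.
\end{definition}

The modules outside $\cE_A$ are thus unknown, but need not be identified. Reversing all edges transposes $G$ and $T$, and preserves validity if $\cB$ and $\cC$ are exchanged. We refer to this as \emph{duality}.

For $\cX,\cY\subseteq\cV$, let $b(\cX,\cY)$ be the largest number of vertex-disjoint paths from $\cX$ to $\cY$. By Menger's theorem, it is also the smallest size of a set of nodes meeting all paths from $\cX$ to $\cY$. Such a set is found by one minimum cut computation \cite{Schrijver}.

\begin{proposition}[\cite{Woude,HGB}]\label{prop:rank}
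Generically, $\operatorname{rank}T_{\cY\cX}=b(\cX,\cY)$ for all $\cX,\cY\subseteq\cV$. In particular, every principal submatrix of $T$ is generically nonsingular.
\end{proposition}

\subsection{A sufficient condition}

Let $\cU\subseteq\cV$ and $\cW=\cV\setminus\cU$. For any network matrix such that $T_{\cU\cU}$ is nonsingular, block inversion shows that $T^{\cW}\triangleq(I-G_{\cW\cW})^{-1}$ exists and that
\begin{align}
\hat G\triangleq I-T_{\cU\cU}^{-1}&=G_{\cU\cU}+G_{\cU\cW}T^{\cW}G_{\cW\cU},\label{eq:imm}\\
T_{\cW\cU}T_{\cU\cU}^{-1}&=T^{\cW}G_{\cW\cU},\label{eq:half}\\
T_{\cW\cW}-T_{\cW\cU}T_{\cU\cU}^{-1}T_{\cU\cW}&=T^{\cW}.\label{eq:schur}
\end{align}
We shall use two facts about $T^{\cW}$.
\begin{itemize}
\item[(F1)] $T^{\cW}_{vu}=0$ if $\cW$ contains no path from $u$ to $v$.
\item[(F2)] $T^{\cW}_{uu}=1$ if $\cW$ contains no loop through $u$.
\end{itemize}
The first holds because $T^{\cW}$ is a polynomial in $G_{\cW\cW}$, by the Cayley--Hamilton theorem. The second follows from the first and from $T^{\cW}=I+T^{\cW}G_{\cW\cW}$.

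If the data determine $T_{\cU\cU}$, then for generic $G$ these identities also apply to every $\tilde G$ with the same data. A formula for a module that is derived from them therefore proves that the module is identifiable.

\begin{definition}
A \textbf{bypass} of an edge $i\to j$ of $\cG_A$ is a path from $i$ to $j$ that has at least one internal node, and no internal node in $\cV_A$.
\end{definition}

The next lemma is a form of the immersion argument of \cite{Dankers}.

\begin{lemma}\label{lem:cut}
If $\cD\subseteq\cV\setminus\cV_A$ meets every bypass of every edge of $\cG_A$, then $\cB=\cC=\cV_A\cup\cD$ is a valid EMP.
\end{lemma}
\begin{proof}
Take $\cU=\cV_A\cup\cD$, and let $i\to j$ be an edge of $\cG_A$. By (F1), a nonzero term $G_{jv}T^{\cW}_{vu}G_{ui}$ in \eqref{eq:imm} would give a bypass that avoids $\cD$. Hence $G_{ji}=\hat G_{ji}$.
\end{proof}

\subsection{A necessary condition}

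For $j\in\cV_A$, let $\cA_j$ be the set of in-neighbors of $j$ in $\cG_A$, and let $\cR_j$ be the set of its remaining in-neighbors in $\cG$. The following lemma restates the necessary condition of \cite{HGB,SCVfull,SCV}. We include the proof because we need the paths as well as their number.

\begin{lemma}\label{lem:nec}
Let $(\cB,\cC)$ be valid and let $j\in\cV_A$. There is a set $\cK_j\subseteq\cV\setminus\cA_j$ such that
\begin{enumerate}
\item $\cK_j$ meets every path from $\cB\cup\cA_j$ to $\cR_j$;
\item there is a family of vertex-disjoint paths starting in $\cB$, with one path ending at each node of $\cK_j\cup\cA_j$.
\end{enumerate}
In particular, $|\cB|\ge|\cK_j|+|\cA_j|$.
\end{lemma}
\begin{proof}
Let $G$ be generic. Suppose that a rational row vector $\xi$, supported on $\cA_j\cup\cR_j$ and nonzero on $\cA_j$, satisfies $\xi T_{\cV\cB}=0$. After multiplication by a nonzero rational function, its entries are polynomials in $z^{-1}$ and $\|\xi Te_j\|_\infty<1$, where $e_j$ is the $j$th unit vector. For $\tilde G=G+e_j\xi$ we have
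\[
\tilde T=T+Te_j(1-\xi Te_j)^{-1}\xi T .
\]
This matrix is proper and stable, so $\tilde G$ is a network matrix on $\cG$. Moreover $\tilde T_{\cV\cB}=T_{\cV\cB}$, although $\tilde G$ and $G$ differ on $\cE_A$. This contradicts validity. Hence no such $\xi$ exists, and Proposition~\ref{prop:rank} gives
\[
b(\cB,\cA_j\cup\cR_j)=|\cA_j|+b(\cB,\cR_j).
\]

Let $\cK_j$ be a smallest set meeting all paths from $\cB$ to $\cR_j$, and take $|\cA_j|+|\cK_j|$ disjoint paths from $\cB$ to $\cA_j\cup\cR_j$. At most $|\cA_j|$ of them end in $\cA_j$ and at most $|\cK_j|$ end in $\cR_j$, so both bounds are attained. The paths ending in $\cR_j$ therefore use up $\cK_j$, with one node on each. Stopping them at these nodes gives item 2. The paths ending in $\cA_j$ avoid $\cK_j$, and so $\cK_j\cap\cA_j=\emptyset$. Finally, a path from $\cA_j$ to $\cR_j$ avoiding $\cK_j$ could be appended to one of them, which would produce a walk from $\cB$ to $\cR_j$ avoiding $\cK_j$. This proves item 1.
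\end{proof}

\section{Minimal EMPs for a single embedded module}\label{sec:single}

In this section $\cG_A$ consists of one edge $i\to j$. Its bypasses are all the other paths from $i$ to $j$. A \emph{separator} is a subset of $\cV\setminus\{i,j\}$ that meets all of them. Let $\kappa$ be the size of a minimum separator, which is also the largest number of bypasses with disjoint interiors.

Set $\sigma_j=0$ if some minimum separator meets every loop that contains $j$ but not $i$, and $\sigma_j=1$ otherwise. Define $\sigma_i$ in the same way, using the loops that contain $i$ but not $j$.

\begin{theorem}\label{th:single}
Let $i\to j$ be any edge of any digraph. Every EMP that is valid for this edge satisfies
\begin{equation}\label{eq:singlelow}
|\cB|\ge\kappa+1+\sigma_j,\qquad|\cC|\ge\kappa+1+\sigma_i .
\end{equation}
Moreover:
\begin{enumerate}
\item If $\sigma_i+\sigma_j\ge1$, then $\nu^*=2\kappa+2+\sigma_i+\sigma_j$.
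\item If some minimum separator meets every loop that contains $i$ or $j$, then $\nu^*=2\kappa+2$. This is the case when $\cG$ is acyclic.
\item In the remaining case, $\nu^*\in\{2\kappa+2,2\kappa+3\}$.
\end{enumerate}
Four minimum cut computations determine the case and give a valid EMP, which is minimal in cases 1 and 2 and has cardinality $2\kappa+3$ in case 3.
\end{theorem}
\begin{proof}
\textit{Lower bounds}: Apply Lemma~\ref{lem:nec} with $\cA_j=\{i\}$. A bypass without its last node is a path from $i$ to $\cR_j$ that avoids $j$. Since $i\notin\cK_j$, the set $\cK_j\setminus\{j\}$ is a separator, and $|\cB|\ge\kappa+1$.

Suppose that $|\cB|=\kappa+1$. Then $j\notin\cK_j$ and $\cK_j$ is a minimum separator. If $j\to\dots\to v\to j$ is a loop that avoids $i$, then $i\to j\to\dots\to v$ is a path from $i$ to $\cR_j$. So $\cK_j$ meets this loop, and $\sigma_j=0$. This proves the first inequality in \eqref{eq:singlelow}. The second is its dual.

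\textit{Constructions}: For any minimum separator $\cD$, the EMP $\cB=\cC=\cD\cup\{i,j\}$ is valid by Lemma~\ref{lem:cut}. It has cardinality $2\kappa+4$.

If $\sigma_j=0$, choose $\cD$ accordingly, and take $\cB=\cU=\cD\cup\{i\}$ and $\cC=\cU\cup\{j\}$. By \eqref{eq:half},
\[
\big(T_{j\cU}T_{\cU\cU}^{-1}\big)_i=\sum_{v\in\cW}T^{\cW}_{jv}G_{vi}=G_{ji},
\]
because the terms with $v\ne j$ vanish by (F1), and $T^{\cW}_{jj}=1$ by (F2). This EMP is valid and has cardinality $2\kappa+3$. The case $\sigma_i=0$ is dual.

In case 2, choose $\cD$ accordingly, and take $\cB=\cD\cup\{i\}$, $\cC=\cD\cup\{j\}$ and $\cU=\cD$. By \eqref{eq:schur},
\[
T_{ji}-T_{j\cD}T_{\cD\cD}^{-1}T_{\cD i}=T^{\cW}_{ji}=\sum_{v\in\cW}T^{\cW}_{jv}G_{vi}.
\]
A path in $\cW$ from an out-neighbor $v\ne j$ of $i$ to $j$ would give either a bypass or a loop through $i$ that avoids $\cD$. Hence the sum again reduces to $G_{ji}$. This EMP has cardinality $2\kappa+2$. Items 1--3 now follow from \eqref{eq:singlelow}.

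\textit{Computation}: Delete $i$ and $j$, and let $\cN_u^+$ and $\cN_u^-$ be the remaining out-neighbors and in-neighbors of $u\in\{i,j\}$. In the remaining digraph, $\kappa=b(\cN_i^+,\cN_j^-)$. We have $\sigma_j=0$ exactly when $b(\cN_i^+\cup\cN_j^+,\cN_j^-)=\kappa$, and $\sigma_i=0$ exactly when $b(\cN_i^+,\cN_i^-\cup\cN_j^-)=\kappa$. Case 2 occurs exactly when $j\to i$ is not an edge and $b(\cN_i^+\cup\cN_j^+,\cN_i^-\cup\cN_j^-)=\kappa$. The corresponding minimum cuts are the required separators.
\end{proof}

The EMPs in this proof are of the kind considered in \cite{Dankers,SCV}. The theorem shows that no other EMP, however it is exploited, can improve on them by more than one signal. Both values occur in case 3.

\medskip
\noindent{\bf Example 1}

Let $\cG$ be the loop formed by $i$ and $j$, with $g=G_{ji}$ and $h=G_{ij}$. This is case 3 with $\kappa=0$. The entries of $T$ are $1/(1-gh)$, $g/(1-gh)$ and $h/(1-gh)$. They are preserved, respectively, when $(g,h)$ is replaced by
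\[
\Big((1+\theta)g,\tfrac{h}{1+\theta}\Big),\quad
\Big(\tfrac{g}{1+\theta g},h+\theta\Big),\quad
\Big(g+\theta,\tfrac{h}{1+\theta h}\Big).
\]
These define network matrices if $g,h$ are stable with small gain and $\theta$ is small. So no single entry determines $g$, and $\nu^*=3=2\kappa+3$.

Now add a bypass $i\to d\to j$. This is case 3 with $\kappa=1$. Take $\cB=\{i,d\}$ and $\cC=\{d,j\}$, and let $\chi=\det(I-G)$. Then $\chi T_{ji}=g+G_{jd}G_{di}$, $\chi T_{di}=G_{di}$, $\chi T_{jd}=G_{jd}$ and $\chi(T_{dd}-1)=hG_{jd}G_{di}$. Since $\chi=1-h\chi T_{ji}$, we obtain
\[
\chi=1-\frac{T_{ji}(T_{dd}-1)}{T_{di}T_{jd}},\qquad
g=\chi T_{ji}-\chi^2T_{di}T_{jd}.
\]
Hence $\nu^*=4=2\kappa+2$.

\section{Dedicated versus shared signals}\label{sec:shared}

Theorem~\ref{th:single} charges one excitation and one measurement for each disjoint bypass. This is reminiscent of the PPN theorem of \cite{MGB}, in which all paths but one must carry an excitation and a measurement. One might expect that, with several modules, these costs add up. The next lemma shows that they need not, because a source and a sink can probe many bypasses without lying on any of them.

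\begin{lemma}\label{lem:share}
Let $\cU$ be the disjoint union of a set $\cU_0\supseteq\cV_A$, a set $\cX$ of sources and a set $\cY$ of sinks. Let $\cP\subseteq\cV\setminus\cU$, and assume the following.
\begin{enumerate}
\item Every walk with at least two edges, whose ends are in $\cU$ and whose internal nodes are outside $\cU$, has the form $u\to p\to v$ with $p\in\cP$.
\item Each $p\in\cP$ has exactly two in-neighbors in $\cU$, namely $i_p\in\cV_A$ and $x_p\in\cX$, and exactly two out-neighbors in $\cU$, namely $j_p\in\cV_A$ and $y_p\in\cY$.
\item Each of the pairs $(x_p,j_p)$, $(i_p,y_p)$ and $(x_p,y_p)$ determines $p$, and none of them is an edge of $\cG$.
\end{enumerate}
Then $\cB=\cU_0\cup\cX$, $\cC=\cU_0\cup\cY$ is a valid EMP.
\end{lemma}
\begin{proof}
The row of $T$ at a source and the column of $T$ at a sink are those of the identity matrix. Hence $T_{\cC\cB}$ determines $T_{\cU\cU}$, and therefore $\hat G$. By assumption 1, (F1) and (F2), equation \eqref{eq:imm} becomes
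\[
\hat G_{vu}=G_{vu}+\sum_{p\in\cP}G_{vp}G_{pu}.
\]
Assumptions 2 and 3 then give
\begin{gather*}
\hat G_{j_px_p}=G_{j_pp}G_{px_p},\qquad
\hat G_{y_pi_p}=G_{y_pp}G_{pi_p},\\
\hat G_{y_px_p}=G_{y_pp}G_{px_p}.
\end{gather*}
The last quantity is generically nonzero. For every edge $i\to j$ of $\cG_A$ it follows that
\[
G_{ji}=\hat G_{ji}-\sum_{p:\,(i_p,j_p)=(i,j)}
\frac{\hat G_{jx_p}\hat G_{y_pi}}{\hat G_{y_px_p}} .\qedhere
\]
\end{proof}

\noindent{\bf Example 2}

Let $\cG_A$ be a loop with edges $i_\ell\to j_\ell$, $\ell=1,\dots,k$, and let $H\ge k$. For each $\ell$ and each residue $h$ modulo $H$, add a bypass $i_\ell\to p_{\ell,h}\to j_\ell$. Add also $H$ sources $x_h$ and $H$ sinks $y_h$, with edges
\[
x_h\to p_{\ell,h}\to y_{h+\ell}.
\]
There are $kH$ bypasses with disjoint interiors, so Lemma~\ref{lem:cut} requires $2k+2kH$ signals. However, the shift by $\ell$ ensures that a given source and a given sink have at most one common neighbor. Lemma~\ref{lem:share} applies with $\cU_0=\cV_A$ and gives a valid EMP with only $2k+2H$ signals. No node $p_{\ell,h}$ is excited or measured, and the saving tends to a factor $k$ as $H$ grows.

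\section{Main result}\label{sec:main}

Lemma~\ref{lem:nec} indicates the limits of sharing: disjoint bypasses with the same head need different excitations and, dually, those with the same tail need different measurements. This suggests the following quantity.

\begin{definition}
For nonnegative weights $\lambda=(\lambda_e)_{e\in\cE_A}$, let $|\lambda|$ be their sum. Let $\Delta^-(\lambda)$ be the largest total weight entering a node, and $\Delta^+(\lambda)$ the largest total weight leaving a node. The \textbf{sharing ratio} of $\cG_A$ is
\begin{equation}\label{eq:rho}
\rho=\max_{\lambda\ge0,\ \lambda\ne0}\ \frac{2|\lambda|}{\Delta^-(\lambda)+\Delta^+(\lambda)} .
\end{equation}
\end{definition}

Equivalently, $\rho$ is the maximum of $2|\lambda|$ subject to $\Delta^-(\lambda)\le\beta$, $\Delta^+(\lambda)\le\gamma$ and $\beta+\gamma=1$. This is a linear program in $(\lambda,\beta,\gamma)$ with integer data. After scaling, the maximum in \eqref{eq:rho} is therefore attained at integer weights.

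\begin{theorem}\label{th:main}
Let $\cG_A$ be a weakly connected digraph with $k$ nodes, $m\ge1$ edges and sharing ratio $\rho$.
\begin{enumerate}
\item Given any digraph $\cG$ that contains $\cG_A$, one can compute in time polynomial in $n$, uniformly in $\cG_A$, a valid EMP of cardinality at most
\begin{equation}\label{eq:guarantee}
\rho\,\nu^*+2(k-m).
\end{equation}
This is $\rho\nu^*+2$ if $\cG_A$ is a tree, and at most $\rho\nu^*$ otherwise.
\item Fix $\cG_A$ and constants $\varepsilon>0$ and $\alpha\ge0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, for every $\cG$ containing $\cG_A$, a valid EMP of cardinality at most $(\rho-\varepsilon)\nu^*+\alpha$. This remains true if $\cG_A$ is required to be induced and the nodes outside $\cV_A$ are required to induce an acyclic digraph whose paths have at most two edges.
\end{enumerate}
\end{theorem}

\subsection{Proof of item 1}

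For $j\in\cV_A$, let $\cD_j^-$ be a smallest subset of $\cV\setminus\cV_A$ that meets all bypasses of the edges of $\cG_A$ with head $j$. After deleting $\cV_A$, this is a minimum cut between the remaining out-neighbors of $\cA_j$ and the remaining in-neighbors of $j$. Define $\cD_i^+$ dually, for the edges with tail $i$. Write $\kappa_j^-=|\cD_j^-|$ and $\kappa_i^+=|\cD_i^+|$. The algorithm has three steps.
\begin{itemize}
\item[(a)] Compute the $2k$ sets $\cD_j^-$ and $\cD_i^+$.
\item[(b)] Choose $\cI,\cJ\subseteq\cV_A$ such that every edge of $\cG_A$ has its tail in $\cI$ or its head in $\cJ$, and such that
\[
\mu=\sum_{i\in\cI}\kappa_i^++\sum_{j\in\cJ}\kappa_j^-
\]
is as small as possible.
\item[(c)] Excite and measure $\cV_A$, the sets $\cD_i^+$ for $i\in\cI$, and the sets $\cD_j^-$ for $j\in\cJ$.
\end{itemize}
The resulting EMP is valid by Lemma~\ref{lem:cut}, and its cardinality is at most $2k+2\mu$.

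Step (b) asks for a minimum weight vertex cover in the bipartite graph that joins a tail copy of $i$ to a head copy of $j$ for each edge $i\to j$ of $\cG_A$. This problem is solvable in polynomial time. Moreover, by linear programming duality and total unimodularity \cite{Schrijver}, there are weights $\lambda\ge0$ such that $|\lambda|=\mu$ and, for all $i,j\in\cV_A$,
\begin{equation}\label{eq:dual}
\sum_{e\text{ with head }j}\lambda_e\le\kappa_j^-,\qquad
\sum_{e\text{ with tail }i}\lambda_e\le\kappa_i^+ .
\end{equation}

Let $(\cB,\cC)$ be any valid EMP, and take $\cK_j$ from Lemma~\ref{lem:nec}. A bypass of $i\to j$ without its last node is a path from $\cA_j$ to $\cR_j$. It meets $\cK_j$ at a node other than $i$, hence outside $\cV_A$. Therefore $\kappa_j^-\le|\cK_j|$. With the dual argument we obtain
\begin{equation}\label{eq:lower}
|\cB|\ge\kappa_j^-+d_j^-,\qquad|\cC|\ge\kappa_i^++d_i^+,
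\end{equation}
where $d_j^-$ and $d_i^+$ are the in-degree and the out-degree in $\cG_A$.

Put $\lambda'_e=\lambda_e+1$. Then $|\lambda'|=\mu+m$, while \eqref{eq:dual} and \eqref{eq:lower} give
\begin{equation}\label{eq:two}
\Delta^-(\lambda')\le|\cB|,\qquad\Delta^+(\lambda')\le|\cC| .
\end{equation}
For a minimal EMP, \eqref{eq:rho} now yields $2(\mu+m)\le\rho\nu^*$, which proves \eqref{eq:guarantee}. Since $\cG_A$ is weakly connected, $m\ge k-1$, with equality exactly for trees. \hfill$\blacksquare$

\subsection{Proof of item 2}

We use the Label Cover problem. An instance consists of a bipartite graph with sides $\cQ$ and $\cQ_0$, finite alphabets $\Sigma$ and $\Sigma_0$, and a map $\pi_{qq_0}:\Sigma\to\Sigma_0$ for each edge $(q,q_0)$. A labeling $\varphi$ assigns a letter of $\Sigma$ to each $q\in\cQ$ and a letter of $\Sigma_0$ to each $q_0\in\cQ_0$. It satisfies the edge $(q,q_0)$ if $\pi_{qq_0}(\varphi(q))=\varphi(q_0)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. The PCP theorem \cite{ALMSS} and the parallel repetition theorem \cite{Raz} give the following result; see \cite{Feige} for the regularity.

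\begin{proposition}\label{prop:LC}
For every $\delta>0$ there are alphabets $\Sigma,\Sigma_0$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$. This holds for instances in which all vertices on the same side have the same positive degree.
\end{proposition}

We shall embed $\cG_A$ in a network similar to that of Example 2, but with many candidate sources and sinks. Each candidate is attached to additional nodes, called guards, which make it useful only if they are paid for as well. Signals can then be shared cheaply only when the chosen candidates come from a good labeling. The use of tuples of neighbors, and the extraction of a labeling from short lists, follow the pattern of the reduction in \cite{Feige}.

\smallskip
\textit{Constants}: Let $\lambda$ be an integer maximizer in \eqref{eq:rho}, and put
\[
s=|\lambda|,\qquad\beta=\Delta^-(\lambda),\qquad\gamma=\Delta^+(\lambda),
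\]
so that $\rho(\beta+\gamma)=2s$. List the edges of $\cG_A$ as $i_\ell\to j_\ell$, $\ell=1,\dots,s$, with each edge $e$ appearing $\lambda_e$ times. We call $\ell$ a \emph{lane}. Choose numbers $f^-(\ell)\in\{1,\dots,\beta\}$ that differ on lanes with the same head, and numbers $f^+(\ell)\in\{1,\dots,\gamma\}$ that differ on lanes with the same tail.

We may assume that $\varepsilon<\rho$. Since $(\rho-\varepsilon)(\beta+\gamma)<2s$, there is an integer $H\ge s$ such that
\begin{equation}\label{eq:H}
(\rho-\varepsilon)\Big(\beta+\gamma+\frac{4s+2k}{H}\Big)+\frac{\alpha}{H}
<2s\Big(1-\frac2H\Big).
\end{equation}
Set $L=s^2H^2$ and $\delta=1/(s^2L^2H)$, and consider an instance from Proposition~\ref{prop:LC} for this $\delta$.

\smallskip
\textit{The network}: Let $\Theta$ be the set of tuples $\tau=(q_0,q_1,\dots,q_s)$, where $q_0\in\cQ_0$ and $q_1,\dots,q_s$ are neighbors of $q_0$, not necessarily distinct. Put $N=H|\Theta|$. Let $n_\ell(q)$ be the number of tuples with $q_\ell=q$. For $\tau\in\Theta$, let $\Sigma_\tau$ be the set of $\ba=(a_1,\dots,a_s)\in\Sigma^s$ such that $\pi_{q_\ell q_0}(a_\ell)$ is the same for all $\ell$.

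The digraph $\cG$ consists of $\cG_A$ and of the following nodes and edges. Here $\tau$ ranges over $\Theta$ and $h$ over the residues modulo $H$.
\begin{itemize}
\item \emph{Relays.} For each lane $\ell$ there are nodes $p(\ell,\tau,h)$, with edges $i_\ell\to p(\ell,\tau,h)\to j_\ell$.
\item \emph{Guards.} For each lane $\ell$, each $q\in\cQ$ and each $a\in\Sigma$, there are two sets $\cL^-(\ell,q,a)$ and $\cL^+(\ell,q,a)$, each made of $n_\ell(q)$ new nodes. Every node of the first has an edge to $j_\ell$. Every node of the second has an edge from $i_\ell$.
\item \emph{Sources.} For $1\le c\le\beta$ and $\ba\in\Sigma_\tau$ there is a node $x(c,\tau,h,\ba)$. For every lane with $f^-(\ell)=c$, it has edges to $p(\ell,\tau,h)$ and to all nodes of $\cL^-(\ell,q_\ell,a_\ell)$.
\item \emph{Sinks.} For $1\le c\le\gamma$ and $\ba\in\Sigma_\tau$ there is a node $y(c,\tau,h,\ba)$. For every lane with $f^+(\ell)=c$, it has edges from $p(\ell,\tau,h-\ell)$ and from all nodes of $\cL^+(\ell,q_\ell,a_\ell)$.
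\end{itemize}
Since $s$, $H$ and $\Sigma$ are fixed, $\cG$ is constructed in polynomial time. It satisfies the restrictions stated in item 2.

\smallskip
\textit{Instances of value $1$}: Let $\varphi$ satisfy all edges. Then $\ba_\tau=(\varphi(q_1),\dots,\varphi(q_s))$ belongs to $\Sigma_\tau$ for every $\tau$. Let $\cX$ consist of all nodes $x(c,\tau,h,\ba_\tau)$, and $\cY$ of all nodes $y(c,\tau,h,\ba_\tau)$. Let $\cU_0$ consist of $\cV_A$ and of all the sets $\cL^\pm(\ell,q,\varphi(q))$. Thus
\[
|\cX|=\beta N,\qquad|\cY|=\gamma N,\qquad|\cU_0|=k+2s|\Theta| .
\]
We verify the assumptions of Lemma~\ref{lem:share}, with $\cP$ the set of relays.

Consider a walk with ends in $\cU$ and internal nodes outside $\cU$. A source outside $\cX$ and $\cV_A$ of the form $x(\cdot)$ can be neither an end nor an internal node of this walk. A guard in $\cL^-(\ell,q,a)$ with $a\ne\varphi(q)$ has only such sources as in-neighbors, so it is not on the walk either. The dual statements hold for the nodes $y(\cdot)$ and the sets $\cL^+$. All internal nodes are therefore relays. No edge joins two relays, and assumption 1 follows.

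Assumption 2 holds for $p=p(\ell,\tau,h)$ with $i_p=i_\ell$, $j_p=j_\ell$ and
\[
x_p=x(f^-(\ell),\tau,h,\ba_\tau),\quad
y_p=y(f^+(\ell),\tau,h+\ell,\ba_\tau).
\]
The pair $(x_p,j_p)$ determines $\ell$ by the choice of $f^-$, and $(i_p,y_p)$ determines $\ell$ by the choice of $f^+$. The pair $(x_p,y_p)$ determines $\ell$ modulo $H$, hence $\ell$ itself because $H\ge s$. In each case $\tau$ and $h$ are then known as well. None of these pairs is an edge, so assumption 3 holds.

Since $N\ge H$, we have obtained a valid EMP with
\begin{equation}\label{eq:yes}
|\cB|\le\Big(\beta+\frac{2s+k}{H}\Big)N,\quad
|\cC|\le\Big(\gamma+\frac{2s+k}{H}\Big)N .
\end{equation}

\smallskip
\textit{Instances of value at most $\delta$}: We show that every valid EMP satisfies
\begin{equation}\label{eq:no}
|\cB|\ge\Big(1-\frac2H\Big)sN,\qquad
|\cC|\ge\Big(1-\frac2H\Big)sN .
\end{equation}
For the first inequality we may assume that $|\cB|\le sN$. For each $j\in\cV_A$, fix the set $\cK_j$ and the family of paths given by Lemma~\ref{lem:nec}.

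Let $p=p(\ell,\tau,h)$ and $j=j_\ell$. The edge $i_\ell\to p$ is a path from $\cA_j$ to $\cR_j$, and $i_\ell\notin\cK_j$. Hence $p\in\cK_j$, and one path of the family of $j$ ends at $p$. We call its first node, which is excited, the \emph{supplier} of $p$. This path avoids $i_\ell$, which is the end of another path of the same family. All other in-neighbors of $p$ are sources. So the path is either the single node $p$, or a single edge $x\to p$ with $x=x(f^-(\ell),\tau,h,\ba)$ for some $\ba\in\Sigma_\tau$.

In the second case $x\notin\cK_j$, because every node of $\cK_j$ is the end of a path of the family and these paths are disjoint. For each guard $v\in\cL^-(\ell,q_\ell,a_\ell)$, the edge $x\to v$ is a path from $\cB$ to $\cR_j$. Hence $v\in\cK_j$. In terms of the lists
\[
\Lambda_\ell(q)=\{a\in\Sigma:\ \cL^-(\ell,q,a)\subseteq\cK_{j_\ell}\},
\]
we have shown that
\begin{equation}\label{eq:list}
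x(c,\tau,h,\ba)\text{ supplies }p(\ell,\tau,h)\ \Longrightarrow\ a_\ell\in\Lambda_\ell(q_\ell).
\end{equation}

Most lists are short. Indeed, the sets of guards are disjoint, so for each lane
\[
\sum_{\tau\in\Theta}|\Lambda_\ell(q_\ell)|
=\sum_{q\in\cQ}n_\ell(q)|\Lambda_\ell(q)|
\le|\cK_{j_\ell}|\le sH|\Theta| .
\]
Call $\tau$ \emph{long} if $|\Lambda_\ell(q_\ell)|>L$ for some $\ell$. The fraction of long tuples is at most $s^2H/L=1/H$.

Call $\tau$ \emph{shared} if two distinct relays with this tuple have the same supplier. That supplier is a node $x(c,\tau,h,\ba)$, which has at most one relay of each lane as an out-neighbor. The two relays therefore lie in different lanes $\ell\ne\ell'$. By \eqref{eq:list} and the definition of $\Sigma_\tau$, there are letters $a_\ell\in\Lambda_\ell(q_\ell)$ and $a_{\ell'}\in\Lambda_{\ell'}(q_{\ell'})$ with $\pi_{q_\ell q_0}(a_\ell)=\pi_{q_{\ell'}q_0}(a_{\ell'})$.

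Draw $\varphi_\ell(q)$ uniformly from $\Lambda_\ell(q)$, independently for all $\ell$ and $q$, taking any letter if the list is empty. If $\tau$ is shared and not long, then with probability at least $L^{-2}$ there are lanes $\ell\ne\ell'$ such that
\begin{equation}\label{eq:agree}
\pi_{q_\ell q_0}\big(\varphi_\ell(q_\ell)\big)=\pi_{q_{\ell'}q_0}\big(\varphi_{\ell'}(q_{\ell'})\big).
\end{equation}

On the other hand, fix $\ell\ne\ell'$ and any two maps $\varphi_\ell,\varphi_{\ell'}$. In a uniformly random tuple, $q_0$ is uniform, and $q_\ell$ and $q_{\ell'}$ are independent uniform neighbors of $q_0$. The fraction of tuples satisfying \eqref{eq:agree} is thus the expected fraction of edges satisfied by the following labeling: use $\varphi_\ell$ on $\cQ$, and give each $q_0$ the letter $\pi_{qq_0}(\varphi_{\ell'}(q))$ for a random neighbor $q$. This fraction is at most $\delta$. Summing over the pairs of lanes and taking expectations, we find that the fraction of tuples that are shared and not long is at most $s^2L^2\delta=1/H$.

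Consequently at least $(1-2/H)|\Theta|$ tuples are not shared. Each of them has $sH$ relays with distinct suppliers, and relays with different tuples never have the same supplier. Since all suppliers are excited, the first inequality in \eqref{eq:no} follows.

The second inequality follows from the same argument in the reversed digraph, with the nodes $y(\cdot)$ and the sets $\cL^+$. The shift of $h$ plays no role there: each node $y(\cdot)$ is still adjacent to relays of a single tuple, at most one in each lane, and to the corresponding guards.

\smallskip
\textit{Conclusion}: Suppose that an algorithm as in item 2 exists, and apply it to $\cG$. If the instance has value $1$, then by \eqref{eq:yes} and \eqref{eq:H} it returns an EMP of cardinality less than $2s(1-2/H)N$. If the value is at most $\delta$, this is impossible by \eqref{eq:no}. The two cases can thus be distinguished in polynomial time, and $\mathrm{P}=\mathrm{NP}$ by Proposition~\ref{prop:LC}. \hfill$\blacksquare$

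\subsection{Specific structures and consequences}

We now evaluate $\rho$. Recall that a PPN consists of at least two paths from a common first node to a common last node, with no other node in common. By a star we mean a set of edges that all have the same head, or all have the same tail.

\begin{corollary}\label{cor:values}
The threshold $\rho$ in Theorem~\ref{th:main} equals
\begin{itemize}
\item $k$ for a loop with $k$ nodes;
\item $m$ for a path with $m$ edges;
\item $2m/(m+1)$ for a star with $m$ edges;
\item $k-n_p$ for a PPN with $k$ nodes in which $n_p$ paths have internal nodes.
\end{itemize}
For every $\cG_A$ with at least two edges, $4/3\le\rho\le k$. Computing a minimal EMP is therefore NP-hard for each such fixed subnetwork.
\end{corollary}
\begin{proof}
Suppose that $k^-$ nodes are heads and $k^+$ nodes are tails in $\cG_A$. Then $\Delta^\pm(\lambda)\ge|\lambda|/k^\pm$, so that
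\[
\rho\le\frac{2k^-k^+}{k^-+k^+}\le k .
\]
Unit weights attain the first bound when all heads have the same in-degree and all tails have the same out-degree. This covers loops, paths and stars.

In a PPN, the edges that leave the first node have total weight at most $\Delta^+$, and those that enter the last node have total weight at most $\Delta^-$. There are $k-2-n_p$ other edges, each of weight at most $(\Delta^-+\Delta^+)/2$. Hence $\rho\le k-n_p$. Equality is attained by unit weights on these other edges and on the first and last edges of one path that has internal nodes.

Finally, unit weights on any two edges give $|\lambda|=2$ and $\Delta^-+\Delta^+\le3$.
\end{proof}

Actuators and sensors rarely have the same price. The algorithm does not use prices, and yet it attains the threshold for all of them.

\begin{corollary}\label{cor:price}
Fix rational prices $c_B,c_C\ge0$, not both zero, and replace the cardinality by the cost $c_B|\cB|+c_C|\cC|$, also in the definition of $\nu^*$. Then Theorem~\ref{th:main} holds with the threshold
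\[
\max_{\lambda\ge0,\ \lambda\ne0}\ \frac{(c_B+c_C)|\lambda|}{c_B\Delta^-(\lambda)+c_C\Delta^+(\lambda)}
\]
in place of $\rho$, and with the additive term $(c_B+c_C)(k-m)$.
\end{corollary}
\begin{proof}
The EMP of step (c) costs at most $(c_B+c_C)(k+\mu)$, and \eqref{eq:two} holds for every valid EMP. This gives item 1. For item 2, start the reduction from an integer maximizer of the new ratio. The bounds \eqref{eq:yes} and \eqref{eq:no} treat $\cB$ and $\cC$ separately, and the quotient of the corresponding costs tends to that ratio as $H$ grows.
\end{proof}

When $c_C=0$, all nodes may be measured and only excitations are counted, as in \cite{SCVfull}. The threshold is then the number of nodes that have an in-neighbor in $\cG_A$.

Two further remarks are in order. First, the EMP of step (c) contains every EMP that is supported on $\cV_A$. It can therefore be reached by enlarging any EMP designed for the isolated subnetwork, as proposed in \cite{MGB}. Second, the perturbation in Lemma~\ref{lem:nec} can be taken arbitrarily small. All our lower bounds thus apply to EMPs that provide only local identifiability, and Theorems~\ref{th:single} and~\ref{th:main} remain true for that weaker notion.

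\medskip
\noindent{\bf Example 3}

Let $\cG_A$ be the PPN formed by $1\to2\to4$ and $1\to3\to4$, for which $k=m=4$ and $\rho=2$. Add $H$ nodes, each with an edge from $1$ and edges to $2$ and $3$. Add $H$ further nodes, each with edges from $2$ and $3$ and an edge to $4$. Finally, add a return path of any length from $4$ to $1$ through new nodes.

We have $\kappa_i^+=H$ for $i=1,2,3$ and $\kappa_j^-=H$ for $j=2,3,4$. Step (b) selects the star leaving node $1$ and the star entering node $4$, so that $\mu=2H$ and the EMP has cardinality $4H+8$. By \eqref{eq:lower}, every valid EMP has at least $H+2$ excitations and $H+2$ measurements, in agreement with the factor $\rho=2$. The return path is not a bypass, and none of its internal nodes receives a signal. Identifying its modules instead would take at least one signal for each of these nodes \cite{BGH}.

\section{Conclusion}

We have determined how closely the minimal EMP of an embedded subnetwork can be approached in polynomial time, when all modules are unknown and all nodes are accessible. For one module, minimum cuts come within one signal of the optimum. For any connected subnetwork, a decomposition into stars comes within the factor $\rho$, up to two signals, and no smaller factor is achievable unless $\mathrm{P}=\mathrm{NP}$.

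We have not determined the complexity of choosing between the two values in case 3 of Theorem~\ref{th:single}. Our results also do not cover inaccessible nodes, known modules, or the use of noise spectra as a source of information. Each of these may change the threshold.

\end{document}
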